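\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\Ind}{\bm{1}}
\newcommand{\Reg}{\mathrm{R}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bmutrue}{\bm{\mu}^{(0)}}
\newcommand{\mutrue}{\mu^{(0)}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bH}{\bm{H}}
\newcommand{\EB}{\mathcal{B}}
\newcommand{\EG}{\mathcal{G}}
\newcommand{\EX}{\mathcal{X}}

\title{A Short Proof That the Bayes Optimal Algorithm Is Suboptimal\\ in Frequentist Best Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

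\begin{document}
\maketitle

\begin{abstract}
We study fixed-budget best arm identification with $K$ normal arms and $T$ samples. \citet{komiyama2022} showed that the algorithm minimizing the Bayesian simple regret has, on some fixed instance, a frequentist simple regret that decays no faster than a power of $T$. That proof follows the Bellman equation round by round. This paper gives a short and elementary proof that uses optimality only once, in a comparison with a nonadaptive allocation. The main device is an oracle that knows the midpoint of two arms, and for which the choice between those arms is therefore irrelevant. The proof covers every $K\ge3$, every instance with two tied suboptimal arms, and every tie-breaking rule. For three arms it gives the lower bound $\Omega(T^{-8})$.
\end{abstract}

\section*{Quote}

\citet{franklin1758} records an old warning about small omissions.
\begin{quote}
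For want of a nail the shoe was lost; for want of a shoe the horse was lost; and for want of a horse the rider was lost.
\end{quote}
The nail in this paper is a single sample. A Bayes optimal algorithm watching a close race between two arms cannot spare even one draw for a third arm that started badly.

\section{Introduction}

In fixed-budget best arm identification (BAI; \citealt{audibert2010}), a forecaster distributes $T$ noisy samples adaptively among $K$ arms and then recommends one arm. Given a prior, the best possible Bayesian forecaster is the solution of a finite-horizon dynamic program. One might hope that this solution also performs well on each fixed instance. \citet{komiyama2022} showed that it does not. On three normal arms with means $(0,0,\Delta)$, where $\Delta>0$, its simple regret is $\Omega(T^{-C})$ for a constant $C$, although even uniform sampling has an exponentially small simple regret there. The cause is that an unlucky first reward can make the algorithm abandon the best arm.

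The original proof, which is the only one we know of, shows that the best arm is passed over in each round. To this end it bounds the value of one draw, called the expected Bellman improvement, from above for the best arm and from below for the others. This takes an auxiliary algorithm that simulates samples, a reduction to two arms, a solution of the two-armed dynamic program, control of the whole trajectories of two empirical means, and an induction over the rounds.

We keep Komiyama's instance, his unlucky first reward, and his idea of comparing with a two-armed allocation, but we do not analyze any individual sampling decision. An oracle that knows $(\mu_1+\mu_2)/2$ learns the same thing from arm $1$ as from arm $2$. Its decision is the sign of a random walk whose distribution does not depend on the algorithm. An even split of the budget nearly matches this oracle, so a Bayes optimal algorithm must nearly match it too. But an algorithm that spends a draw elsewhere misses the last step of the walk, and that step decides the sign with probability of order $T^{-1/2}$. Making this precise takes only basic facts about normal variables and the Cauchy--Schwarz inequality.

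After setting up the problem below, we define Bayes optimality in Section~\ref{sec_boa} and state the theorem in Section~\ref{sec_main}. Section~\ref{sec_proof} derives it from three lemmas, which are proved in Section~\ref{sec_lemmas}. Sections~\ref{sec_related} and~\ref{sec_disc} cover earlier work and what remains open.

\subsection{Problem setup}

An instance is a vector $\bmu=(\mu_1,\dots,\mu_K)\in\Real^K$. In round $t=1,\dots,T$, an algorithm $A$ selects an arm $I(t)$, using past observations and possibly its own randomization, and observes a reward $X(t)\sim\Normal(\mu_{I(t)},1)$. After round $T$ it recommends an arm $J$. Its frequentist simple regret is
\[
\Reg_{\bmu}(T,A)=\max_i\mu_i-\Ex_{\bmu}[\mu_J].
\]
We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $v_+=\max(v,0)$.

\section{Bayes Optimal Algorithm}\label{sec_boa}

The Bayesian model is that of \citet{komiyama2022}. The prior is flat, and every algorithm starts by drawing each arm once. If these first $K$ rewards are $\bx=(x_1,\dots,x_K)$, then the posterior is
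\[
\bH_{\bx}=\Normal(x_1,1)\otimes\dots\otimes\Normal(x_K,1).
\]
Let $\Prob^{\bx}_{\bmu}$ be the law of the rest of the experiment on the instance $\bmu$. Let $\Prob^{\bx}$ and $\Ex^{\bx}$ denote probability and expectation when $\bmu$ is first drawn from $\bH_{\bx}$ and the experiment then follows $\Prob^{\bx}_{\bmu}$.

\begin{definition}{\rm (Bayes optimal algorithm)}\label{def_boa}
An algorithm with budget $T$ is Bayes optimal if, for every $\bx$, it minimizes the Bayesian simple regret $\Ex^{\bx}[\max_i\mu_i-\mu_J]$ among all algorithms. Equivalently, it maximizes $\Ex^{\bx}[\mu_J]$.
\end{definition}

This is the objective that the Bellman equation of \citet{komiyama2022} optimizes. The definition therefore includes every solution of that equation, however ties are broken.

\section{Main Result: A Polynomial Lower Bound}\label{sec_main}

\begin{thm}{\rm (Main theorem)}\label{thm_main}
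Let $K\ge3$, and let $\bmutrue\in\Real^K$ be an instance in which two suboptimal arms have the same mean. For each $T$, let $A^*$ be any Bayes optimal algorithm. Then, for every $C>6K-11$,
\[
\Reg_{\bmutrue}(T,A^*)=\Omega(T^{-C}).
\]
In particular, the simple regret on $(0,0,\Delta)$ is $\Omega(T^{-8})$ for every $\Delta>0$.
\end{thm}

\begin{remark}{\rm (Comparison with the original statement)}
The main theorem of \citet{komiyama2022} asserts such a bound for some $K$, $C$, and $\bmutrue$, and so follows from Theorem~\ref{thm_main}. The original proof is written for $K=3$ and odd $T$, and its exponent is several hundred and grows with $\Delta$.
\end{remark}

\section{Proof of Theorem~\ref{thm_main}}\label{sec_proof}

Relabeling the arms, or adding a constant to all rewards, maps Bayes optimal algorithms to Bayes optimal algorithms. We may thus assume that $\mutrue_1=\mutrue_2=0$ and $\Delta:=\max_i\mutrue_i>0$. Throughout, $T$ is sufficiently large. Put $a=\sqrt{12\log T}$ and
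\begin{align*}
\EX&:=\{\bx\in\Real^K: |x_1|,|x_2|\le1,\ \ x_j\le-a-2\text{ for all }j\ge3\},\\
Q&:=\{\bmu\in\Real^K: |\mu_1|,|\mu_2|\le T^{-1/2}\}.
\end{align*}

We generate the rewards of arms $1$ and $2$ from a single sequence. Let $n=T-K$ be the number of remaining rounds, let $Z_1,\dots,Z_n$ be independent standard normal variables, and set
\[
s=\frac{\mu_1+\mu_2}{2},\qquad \theta=\frac{\mu_1-\mu_2}{2},\qquad Y_k=\theta+Z_k .
\]
The $k$-th time after round $K$ that the algorithm draws an arm in $\{1,2\}$, it receives
\[
s+Y_k=\mu_1+Z_k\quad\text{if it draws arm $1$},\qquad
s-Y_k=\mu_2-Z_k\quad\text{if it draws arm $2$}.
\]
The rewards have the correct law because each such draw uses a fresh $Z_k$, and $-Z_k$ is also standard normal. Let $U$ collect the noise of the other arms and the randomization of the algorithm. We take $\bmu$, $(Z_k)_{k\le n}$, and $U$ to be independent.

Now define
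\[
W=x_1-x_2+\sum_{k=1}^{n}Y_k,
\qquad
\sigma=\begin{cases}-1&\text{if }J=2,\\ +1&\text{otherwise.}\end{cases}
\]
The sum includes all $n$ terms, whether or not the algorithm uses them. An oracle that sees $s$ and all the $Y_k$ would choose between arms $1$ and $2$ by the sign of $W$. We need two events:
\begin{align*}
\EB&:=\{J\ge3\}\cup\{\sigma W\le-1\},\\
\EG&:=\{J\le2\}\cap\{I(t)\le2\text{ for all }t>K\}.
\end{align*}
On $\EB$ the algorithm clearly disagrees with the oracle. On $\EG$ it gives up on all arms other than $1$ and $2$. The implicit constants in the following lemmas depend only on $K$.

\begin{lem}{\rm (Agreement with the oracle)}\label{lem_oracle}
For any Bayes optimal algorithm and any $\bx\in\EX$,
\[
\Prob^{\bx}[\EB]=O(T^{-2}).
\]
\end{lem}

\begin{lem}{\rm (The last sample matters)}\label{lem_last}
For any algorithm, any $\bx\in\EX$, and any $\bmu\in Q$,
\[
\Prob^{\bx}_{\bmu}[\EG\cup\EB]=\Omega(T^{-1/2}).
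\]
\end{lem}

\begin{lem}{\rm (Change of measure)}\label{lem_change}
For any algorithm, any $\bx$, and any $\bmu\in Q$,
\[
\Prob^{\bx}_{\bmutrue}[\EG]\ge e^{-1}\,\Prob^{\bx}_{\bmu}[\EG]^2 .
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Fix $\bx\in\EX$. We have $\bH_{\bx}(Q)\ge4\phi(2)^2/T$. By Lemma~\ref{lem_oracle} and averaging, some $\bmu\in Q$ satisfies
\[
\Prob^{\bx}_{\bmu}[\EB]\le\frac{\Prob^{\bx}[\EB]}{\bH_{\bx}(Q)}=O(T^{-1}).
\]
For this $\bmu$, Lemma~\ref{lem_last} gives $\Prob^{\bx}_{\bmu}[\EG]=\Omega(T^{-1/2})$. Lemma~\ref{lem_change} then gives $\Prob^{\bx}_{\bmutrue}[\EG]=\Omega(T^{-1})$, uniformly in $\bx\in\EX$.

Since $\log\Phi(-z)\sim-z^2/2$ as $z\to\infty$, the probability under $\bmutrue$ that the first $K$ rewards lie in $\EX$ is
\[
\bigl(2\Phi(1)-1\bigr)^2\prod_{j\ge3}\Phi\bigl(-a-2-\mutrue_j\bigr)=T^{-6(K-2)+o(1)}.
\]
On $\EG$ the recommended arm has mean $0$. Hence
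\[
\Reg_{\bmutrue}(T,A^*)\ge\Delta\cdot T^{-6(K-2)+o(1)}\cdot\Omega(T^{-1})\ge T^{-(6K-11)+o(1)}.\qedhere
\]
\end{proof}

\section{Proofs of Lemmas~\ref{lem_oracle}--\ref{lem_change}}\label{sec_lemmas}

\subsection{Proof of Lemma~\ref{lem_oracle}}

We work under $\Prob^{\bx}$ and place the value $\Ex^{\bx}[\mu_J]$ between those of the oracle and of an even split. The means $\mu_1$ and $\mu_2$ are independent normal variables with equal variances. Thus $\theta\sim\Normal\bigl(\frac{x_1-x_2}{2},\frac12\bigr)$ is independent of $s$. Let $m=n+2$.

\medskip\noindent\textbf{Upper bound from the oracle.}
Condition on $Y_1,\dots,Y_n$ and on $(s,\mu_3,\dots,\mu_K,U)$. The latter vector is independent of $(\theta,Y_1,\dots,Y_n)$, so by the usual normal update the conditional law of $\theta$ is $\Normal(M,1/m)$, where $M=W/m$. The conditioning variables determine the whole experiment, including $\sigma$. Therefore
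\begin{equation}\label{eq_sign}
\Ex^{\bx}[\sigma\theta]=\Ex^{\bx}[\sigma M]\le\Ex^{\bx}|M|-\frac2m\,\Prob^{\bx}[\sigma W\le-1],
\end{equation}
because $|M|-\sigma M$ is nonnegative and is at least $2/m$ when $\sigma W\le-1$.

To account for the other arms, let $V_j=\mu_j-\mu_1+1$ for $j\ge3$. Checking the cases $J=1$, $J=2$, and $J\ge3$ shows that
\begin{equation}\label{eq_pointwise}
\mu_J+\Ind[J\ge3]\le s+\sigma\theta+\sum_{j\ge3}(V_j)_+ .
\end{equation}
Since $\bx\in\EX$, each $V_j$ is normal with mean at most $-a$ and variance $2$. For $a\ge2$ we have $v_+\le e^{av/2}$ for all $v$, so $\Ex^{\bx}[(V_j)_+]\le e^{-a^2/2+a^2/4}=T^{-3}$. Taking expectations in Eq.~\eqref{eq_pointwise} and using Eq.~\eqref{eq_sign}, we obtain
\begin{equation}\label{eq_upper}
\Ex^{\bx}[\mu_J]+\frac2m\,\Prob^{\bx}[\EB]\le\Ex^{\bx}[s]+\Ex^{\bx}|M|+KT^{-3}.
\end{equation}

\medskip\noindent\textbf{Lower bound from an even split.}
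Consider the nonadaptive algorithm that spends the remaining $n$ rounds bringing the sample counts of arms $1$ and $2$ to $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. It then chooses between the two by the sign of its posterior mean $M'$ of $\theta$. Its value is $\Ex^{\bx}[s]+\Ex^{\bx}|M'|$, so Bayes optimality gives
\begin{equation}\label{eq_lower}
\Ex^{\bx}[\mu_J]\ge\Ex^{\bx}[s]+\Ex^{\bx}|M'|.
\end{equation}

\medskip\noindent\textbf{The two bounds nearly coincide.}
After the even split, the posterior variance of $\theta$ is
\[
v'=\frac14\left(\frac1{\lfloor m/2\rfloor}+\frac1{\lceil m/2\rceil}\right)\in\left\{\frac1m,\ \frac{m}{m^2-1}\right\},
\qquad\text{so}\qquad v'=\frac1m+O(T^{-3}).
\]
Both $M$ and $M'$ are normal with mean $\Ex^{\bx}[\theta]$. By the law of total variance, their standard deviations are $\sqrt{1/2-1/m}$ and $\sqrt{1/2-v'}$, which differ by $O(T^{-3})$. For a constant $b$ and a standard normal $Z$, the map $r\mapsto\Ex|b+rZ|$ is $1$-Lipschitz. Hence $\Ex^{\bx}|M|-\Ex^{\bx}|M'|=O(T^{-3})$. Eqs.~\eqref{eq_upper} and~\eqref{eq_lower} now give $\frac2m\Prob^{\bx}[\EB]=O(T^{-3})$, and $m\le T$. \qed

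\subsection{Proof of Lemma~\ref{lem_last}}

We work under $\Prob^{\bx}_{\bmu}$, where $\theta$ is a constant with $|\theta|\le T^{-1/2}$. The variable $W'=W-Y_n$ is normal, with variance $T-K-1$ and a mean of absolute value at most $2+\sqrt T$. Its density on $[-1,1]$ is therefore $\Omega(T^{-1/2})$, and so is $\Prob^{\bx}_{\bmu}[|W'|\le1]$.

Condition on values of $U,Y_1,\dots,Y_{n-1}$ for which $|W'|\le1$. Since $Y_n$ cannot be used before round $T$, these values determine all the selected arms $I(K+1),\dots,I(T)$. There are two cases.
\begin{itemize}
\item All these arms are in $\{1,2\}$. Then $\EG$ holds if $J\le2$, and $\EB$ holds if $J\ge3$.
\item Some other arm is selected. Then $Y_n$ is never used, so $\sigma$ is already determined and $\sigma Y_n\sim\Normal(\sigma\theta,1)$. With probability at least $\Phi(-3)$ we have $\sigma Y_n\le-2$. In that event $\sigma W\le|W'|-2\le-1$, and $\EB$ holds.
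\end{itemize}
Thus $\Prob^{\bx}_{\bmu}[\EG\cup\EB]\ge\Phi(-3)\,\Prob^{\bx}_{\bmu}[|W'|\le1]=\Omega(T^{-1/2})$. \qed

\subsection{Proof of Lemma~\ref{lem_change}}

The event $\EG$ depends only on the selected arms and the recommendation. On $\EG$ only arms $1$ and $2$ are drawn after round $K$, so there the likelihood ratio of the observed history under $\bmu$ against $\bmutrue$ equals
\[
\Lambda=\prod_{K<t\le T:\ I(t)\le2}\exp\Bigl(\mu_{I(t)}X(t)-\tfrac12\mu_{I(t)}^2\Bigr).
\]
Under $\bmutrue$, the reward in each factor is standard normal given $I(t)$ and the past. The square of that factor thus has conditional expectation $\exp(\mu_{I(t)}^2)\le e^{1/T}$. It follows that $\Ex^{\bx}_{\bmutrue}[\Lambda^2]\le e$. By the Cauchy--Schwarz inequality,
\[
\Prob^{\bx}_{\bmu}[\EG]^2=\bigl(\Ex^{\bx}_{\bmutrue}[\Lambda\,\Ind[\EG]]\bigr)^2\le e\,\Prob^{\bx}_{\bmutrue}[\EG],
\]
as claimed. \qed

\section{Related Work}\label{sec_related}

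\noindent\textbf{Best arm identification:}
\citet{audibert2010} gave fixed-budget algorithms with exponentially small frequentist simple regret. \citet{komiyama2024} showed, for Bernoulli arms and priors satisfying continuity conditions, that the optimal Bayesian simple regret has order $1/T$ and comes from nearly tied arms. The work closest to ours is \citet{komiyama2022}. The theorem and its mechanism are due to that paper: two tied suboptimal arms compete closely while the best arm, underestimated by a multiple of $\sqrt{\log T}$, is neglected. That paper also shows that an even split is Bayes optimal for two arms, which motivates our benchmark. Our contribution is the argument of Sections~\ref{sec_proof} and~\ref{sec_lemmas}.

\medskip\noindent\textbf{Ranking and selection:}
\citet{liwan2026} study consistent procedures whose sampling proportions converge to the static allocation of \citet{glynn2004}. For normal arms with known variances, they prove that such procedures have error exponent zero whenever two suboptimal means are tied. These are the instances of Theorem~\ref{thm_main}, but their result assumes this convergence of the proportions and concludes subexponential decay rather than a polynomial lower bound.

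\medskip\noindent\textbf{Proof techniques:}
Each of our tools has precedents. Bounding a dynamic program by granting extra information is known as information relaxation \citep{brown2010}. Two-armed instances with a known midpoint, in which both arms are equally informative, are standard in lower bounds; see the mirror instances of \citet{huang2026} and the related least favorable prior of \citet{adusumilli2022}. The estimate in Lemma~\ref{lem_last} is a normal version of the fact that one voter among $n$ decides a majority vote with probability of order $n^{-1/2}$ \citep{penrose1946}. Lemma~\ref{lem_change} is the usual second-moment change of measure, used for example by \citet{brownlow1996}.

\section{Discussion}\label{sec_disc}

We have derived the frequentist suboptimality of the Bayes optimal algorithm without analyzing its Bellman equation. Optimality entered only through Eq.~\eqref{eq_lower}, where an error of $O(T^{-3})$ does no harm. Theorem~\ref{thm_main} therefore also holds for any algorithm whose Bayesian simple regret given $\bx$ is within $O(T^{-3})$ of the minimum, uniformly in $\bx$. Sufficiently accurate approximate solutions of the dynamic program thus share the defect of the exact one.

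We do not claim that the exponent is sharp. The tie is essential to our argument, since Lemma~\ref{lem_last} needs $|\mu_1-\mu_2|=O(T^{-1/2})$ and Lemma~\ref{lem_change} moves these means only by the same order. The argument consequently does not settle the conjecture of \citet{komiyama2022} that the Bayes optimal algorithm has exponentially small simple regret on almost every instance.

\end{document}
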